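# Almost all Boolean functions give finite local minima in sigmoid networks of fixed depth and any width

Claude

*Autonomous unpublished manuscript*

## Abstract

*The local minima that Blum reported for the XOR function are saddle points, and the XOR network with two hidden units has no local minima at finite weights. We show that for many inputs the opposite is the rule. Fix the number of hidden layers of a sigmoid network with one output. For all but a doubly exponentially small fraction of the Boolean functions of $n$ variables, the error on the full truth table has at least $n^n$ different local minima at finite weights, whatever the widths of the layers. Their error is essentially that of the best constant output, and they attract gradient descent with a small learning rate. The same holds, with overwhelming probability, for every Boolean function that takes each value on a fixed positive fraction of the inputs, once its labels are flipped independently with a probability as small as $2^{-n^{1/10}}$.*

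## Introduction

Training a neural network means descending its error surface. A local minimum above the lowest error can stop this descent even when the network is able to represent the task. It is therefore natural to ask which tasks have such minima, and whether extra hidden units remove them.

The question was first studied for small Boolean functions. Blum [3] reported a line of local minima for XOR, on which the network gives the same output for all patterns. Sprinkhuizen-Kuyper and Boers [12] showed that these points are saddle points. They [13] and Hamey [8] also proved that the XOR network with two hidden units has no non-global local minima at finite weights. Gori and Tesi [7] excluded local minima for linearly separable patterns.

The counterexamples for sigmoid units that we know of use training sets made for the purpose. This is so for single units [1, 11] and for wide networks [4, 9]. Ding, Li and Sun [4] refuted the claim of Yu and Chen [15] that enough hidden units remove all local minima. Their general theorem allows any depth and arbitrarily wide layers, but it chooses real targets to suit the construction. It also assumes that the input coordinates and their products are linearly independent, which fails for binary inputs since $x_i^2=x_i$. These results do not tell whether XOR is typical among Boolean functions.

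We will show that it is not. For any fixed depth, almost every Boolean function of many variables has finite local minima at all widths. So has every reasonably balanced function, linearly separable ones included, after a very small amount of label noise. The minima resemble what Blum had in mind: in wide networks they form manifolds, and their output is nearly constant on nearly all patterns.

## Where do the local minima come from?

We first construct a minimum of the network with one unit in each layer, and then replace every unit by identical copies. Fukumizu and Amari [6] found the condition under which copying a unit preserves a minimum; see also [5, 9]. As in [4], this condition can be met on a small set of patterns by choosing the targets.

The difficulty is that our targets are given, while the minimum has to be stable in all $n$ input directions. We look for a hyperplane that passes close to only $O(n)$ patterns, and that can be adjusted in so many ways that these patterns can be made to carry suitable labels. Small subcubes on the hyperplane then hold it in position.

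This leaves the steepness $L$ of the first unit undetermined. A few nearby patterns favour a smaller $L$, and many patterns slightly further away favour a larger one. Together they contribute a multiple of $-Ae^{-L}+Be^{-2L}$ to the error, and this has a minimum at a finite $L$.

## The proof that almost all Boolean functions have local minima

The network has $n$ inputs, $D\ge1$ hidden layers of widths $h_1,\dots,h_D$, and one output unit. Consecutive layers are fully connected. All units have thresholds, which we count among the weights. The hidden units use $\sigma(z)=1/(1+e^{-z})$. The output unit has net input $f(x)$ and output $g(f(x))$.

Each pattern $x\in\{0,1\}^n$ has a label $y(x)\in\{0,1\}$ and desired output $t_{y(x)}$. The error is

$$E=\sum_x \ell\big(f(x),t_{y(x)}\big),$$

with $\ell$ taken from table 1. In each case the derivative with respect to $f$ has the form $\ell'=\gamma(f)(g(f)-t)$ with $\gamma>0$. We write $E_0$ for the error of the best constant output.

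**Table 1: The error measures**

| $g(f)$ | $\ell(f,t)$ | $\gamma$ | desired outputs |
|---|---|---|---|
| $f$ | $\frac12(f-t)^2$ | $1$ | $t_0<t_1$ |
| $\sigma(f)$ | $\frac12(\sigma(f)-t)^2$ | $\sigma'$ | $0\le t_0<t_1\le1$ |
| $\sigma(f)$ | cross-entropy | $1$ | $t_0=0,\ t_1=1$ |

**Theorem.** *Fix $D$, a number $0<\delta\le\frac12$, and an error measure with its desired outputs. There are constants $C$ and $n_0$ for which the following holds. Let $n\ge n_0$ and $2^{-n^{1/10}}\le p\le\frac12$. Let the labels be independent, with $p\le\Pr(y(x)=1)\le1-p$ for all $x$, and let the average $\mu$ of these probabilities lie in $[\delta,1-\delta]$.*

*Then, with probability at least $1-\exp(-2^{n/4})$, there are at least $(n/p)^n$ different functions $f$ on $\{0,1\}^n$ with the following property. For every choice of $h_1,\dots,h_D\ge1$, the network computes $f$ at a weight vector $\theta$ such that:*

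*(a) $\theta$ is a local minimum of $E$, and no weight exceeds $(n/p)^C$ in absolute value;*

*(b) $E(\theta)\ge(1-2^{-n/2})E_0$, and $\theta$ is not a global minimum if $h_1\ge2$;*

*(c) gradient descent with a small enough learning rate, started in a suitable neighbourhood of $\theta$, converges to a local minimum that computes $f$.*

The case $p=\frac12$ concerns almost all Boolean functions. The theorem also covers any fixed function whose fraction of ones lies in $[\delta,1-\delta]$ and whose labels are flipped with probability $p$. For constant $p$ no balance is needed, since we can take $\delta=p$. Note that the infimum of $E$ is zero when $h_1\ge2^n$.

The proof also gives a statement without randomness.

**Corollary.** *Fix $D$, $\delta$ and the error measure as above. For large $n$, every Boolean function whose fraction of ones lies in $[\delta,1-\delta]$ can be changed on $n^{O(1)}$ patterns so that, for all widths with $h_1\ge2$, it has a non-global local minimum at finite weights.*

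The proof has five parts. We first reduce the problem to the *chain*, the network with one unit per layer. Next we choose labels on a small subcube, and then the hyperplane. We then find the minimum of the chain, and finally show that the required labels occur. Constants in $O(\cdot)$ depend only on $D$, $\delta$ and the error measure, and $o(\cdot)$ refers to $n\to\infty$.

## Networks with wide layers

In the chain, let $z_l$ and $o_l=\sigma(z_l)$ be the net input and output of hidden unit $l$. Thus $z_l=w_lo_{l-1}+b_l$ for $2\le l\le D+1$, and $f=z_{D+1}$. Put $o_0=x$, $\tilde o_l=(o_l,1)$ and $\beta_l=\partial f/\partial o_l$. For $1\le l\le D$ define the quadratic form

$$Q_l(d)=\sum_x \ell'\,\beta_l\,\sigma''(z_l)\,(d\cdot\tilde o_{l-1})^2 .$$

**Lemma 1.** *Suppose that the chain has a stationary point at which all $w_l\ne0$, and at which the Hessian $H$ and all $Q_l$ are positive definite. Then, for all widths, the network has a local minimum with the same $f$, with weights no larger than those of the chain, and with property (c).*

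*Proof.* Let $\mathcal M$ be the following affine space of weights. Every unit in the first layer has the weights of the first unit of the chain. Every unit in a layer $l\ge2$ has threshold $b_l$ and incoming weights with sum $w_l$. All points of $\mathcal M$ compute $f$. Each partial derivative of $f$ at such a point is a constant multiple of a partial derivative in the chain, so all these points are stationary.

Let $\theta\in\mathcal M$ be the point at which each $w_l$ is divided evenly. Consider a straight line through $\theta$, and denote derivatives along it by dots. For unit $j$ of layer $l$, let $d_{lj}$ be its variation in the coordinates of the chain. For $l\ge2$ this consists of the variations of its weight sum and its threshold. Let $\bar d_l$ be the mean of $d_{lj}$ over $j$, and let $\dot z_l$ be the derivative in the chain along $\bar d$. Induction on $l$ gives

$$\dot z_{lj}=\dot z_l+\Delta_{lj},\qquad \Delta_{lj}=(d_{lj}-\bar d_l)\cdot\tilde o_{l-1}.$$

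In particular $\dot f$ is the same as in the chain. With $W_{ji}$ the weights into layer $l$, the second derivatives satisfy

$$\ddot o_{lj}=\sigma''(z_l)\dot z_{lj}^2+\sigma'(z_l)\ddot z_{lj},\qquad 
\ddot z_{lj}=2\sum_i\dot W_{ji}\,\dot o_{l-1,i}+w_l\operatorname{mean}_i\ddot o_{l-1,i}.$$

Taking means over $j$, we see that $\ddot f$ differs from its value in the chain by

$$\sum_l\beta_l\,\sigma''(z_l)\operatorname{mean}_j\Delta_{lj}^2$$

plus constant multiples of $(\partial f/\partial z_l)\,\sigma'(z_{l-1})\Delta_{l-1,i}$. The latter functions equal $w_l^{-1}(\partial f/\partial z_{l-1})\Delta_{l-1,i}$. They are first derivatives of $f$ in the chain, so they vanish when summed against $\ell'$. Therefore

$$\ddot E=H(\bar d)+\sum_{l=1}^D\operatorname{mean}_jQ_l(d_{lj}-\bar d_l).$$

This is positive unless the line lies in $\mathcal M$. Hence, near $\theta$, both $E-E(\theta)$ and $|\nabla E|^2$ are comparable to the squared distance to $\mathcal M$. All points of $\mathcal M$ near $\theta$ are thus local minima.

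A gradient step with a small rate $\eta$ multiplies $E-E(\theta)$ by at most $1-\text{const}\cdot\eta$. Its length is at most $\text{const}\cdot\eta\sqrt{E-E(\theta)}$. Summing these lengths proves (c). ∎

## Labels on a small subcube

We first choose convenient coordinates for the chain. Let $\alpha=(w_l,b_l)_{2\le l\le D}$, and let $\alpha_0$ be the point with all $w_l=1$ and $b_l=0$. We keep $\alpha$ in a small neighbourhood of $\alpha_0$. (For $D=1$ there is no $\alpha$.) Write $z=z_1$ and $o_D=G_\alpha(o_1)$, and put

$$\Phi(z,\alpha)=\frac{G_\alpha(\sigma(z))-G_\alpha(0)}{G_\alpha(1)-G_\alpha(0)} .$$

This function increases from 0 to 1. We replace the two weights of the output unit by the limits $c=(c_-,c_+)$ of $f$ for $z\to\mp\infty$. Then

$$f=c_-+v\,\Phi(z,\alpha),\qquad v=c_+-c_- .$$

The matrix of $Q_l$ is $v\sum_x\ell'K_l$, where $K_l=(\beta_l/v)\sigma''(z_l)\tilde o_{l-1}\tilde o_{l-1}^{\,T}$ does not depend on $c$. For $l\ge2$ it is a smooth function of $\sigma(z)\in[0,1]$ and $\alpha$, and we put

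$$\tilde K_l=K_l-(1-\Phi)\,K_l|_{z=-\infty}-\Phi\, K_l|_{z=\infty}=O(e^{-|z|}).\tag{1}$$

We also put $\tilde K_1=K_1$. Let $\bar c(\eta)=g^{-1}(t_0+\eta(t_1-t_0))$, and let $I$ be the compact interval $\bar c([\delta/4,1-\delta/4])$.

**Lemma 2.** *There are constants $k$ and $\kappa>0$ with the following property. For each $c^\circ\in I^2$ with $v^\circ\neq0$ there are a labelling $\pi$ of $\{-1,1\}^k$ and a point $q^\circ=(u^\circ,b^\circ,\alpha^\circ)$ of size $O(1)$ such that*

$$U(q,c)=\sum_{\xi\in\{-1,1\}^k}\ell\big(c_-+v\Phi(u\cdot\xi+b,\alpha),\,t_{\pi(\xi)}\big)$$

*has $\nabla_qU=0$ at $(q^\circ,c^\circ)$. Moreover, if $|q-q^\circ|\le\kappa$, $|c-c^\circ|\le\kappa$ and $vv^\circ>0$, then all eigenvalues of $\nabla_q^2U$ and of the matrices $v\sum_\xi\ell'\tilde K_l$ are at least $\kappa|v|$.*

*Proof.* We first choose real residuals, then real targets, and then labels.

*Independence.* At $\alpha_0$ the functions $z,o_1,\dots,o_D$ of $z$ are algebraically independent. This is a case of Ax's theorem [2], and can be seen directly. Each $o_l$ is holomorphic on the complement of a countable closed subset of $\mathbb C$, which is connected. Suppose $\sum_j a_jo_l^j=0$, with $a_j$ polynomials in $z,o_1,\dots,o_{l-1}$, and take $t\in(0,1)$.

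For $l=1$, the polynomial $\sum_ja_jt^j$ has infinitely many complex zeros. For $l\ge2$, choose $z^*$ with $z_{l-1}(z^*)=i\pi$. This is possible since $\sigma$ takes every non-real value at a non-real point. The $a_j$ are meromorphic near $z^*$, and $o_{l-1}$ has a pole there. So $o_l=t$ along a sequence tending to $z^*$. In both cases $\sum_ja_jt^j\equiv0$ for every $t$. Hence all $a_j\equiv0$, and induction applies.

*Residuals.* Put $\Pi_l=\partial o_D/\partial z_l=\prod_{j\ge l}o_j(1-o_j)$. Let $\mathcal P_l$ be the space of polynomials in $z,o_1,\dots,o_{l-1}$ of degree at most 4 in each variable. Define

$$V_0=\operatorname{span}\{1,\ o_D,\ \Pi_l,\ \Pi_lz_l\ (1\le l\le D)\},\qquad V_l=\Pi_l\,(1-2o_l)\,\mathcal P_l .$$

The sum of these spaces is direct. Indeed, a nonzero element of $V_l$ has degree 3 in $o_l$, whereas the elements of $V_0,\dots,V_{l-1}$ have degree at most 2 in $o_l$.

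For a large enough $k_0$, restriction to the grid $\{-1,-1+2/k_0,\dots,1\}$ is injective on this finite-dimensional sum. So there are real weights $\rho$ on the grid that annihilate $V_0$ and satisfy

$$\sum\rho\,\Pi_l(1-2o_l)\,\chi=\int_{-1}^1\chi\,dz\qquad(\chi\in\mathcal P_l,\ 1\le l\le D).\tag{2}$$

On $\{-1,1\}^{k_0}$ take $u=(1/k_0,\dots,1/k_0)$ and $b=0$. Divide the weight of each grid point $z$ evenly over the $\xi$ with $u\cdot\xi=z$.

Consider a variation of $(u,b,\alpha)$, and let $d_\perp$ be the part of the variation of $u$ with coordinate sum zero. Then $\dot z_l=A_l+C_l\,d_\perp\cdot\xi$. Here $C_l=\prod_{j<l}o_j(1-o_j)$, and $A_l$ is a polynomial in $z,o_1,\dots,o_{l-1}$ of degree at most 2 in each variable. For given $z$, the quantity $d_\perp\cdot\xi$ has mean zero and mean square $|d_\perp|^2(1-z^2)k_0/(k_0-1)$. In particular $\rho$ annihilates all first derivatives of $o_D$. Furthermore

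$$\ddot o_D=\sum_l\Pi_l(1-2o_l)\dot z_l^2+2\sum_{l\ge2}\dot w_l\,\Pi_{l-1}\dot z_{l-1},$$

and the second sum is a combination of first derivatives. So (2) gives

$$\sum_\xi\rho\,\ddot o_D=\sum_l\int_{-1}^1\Big(A_l^2+\frac{k_0}{k_0-1}(1-z^2)C_l^2|d_\perp|^2\Big)dz .$$

This vanishes only if $d_\perp=0$ and all $A_l=0$. Layer by layer, this forces the variation to be zero. The $l$-th term alone, for variations in layer $l$, shows that $\sum\rho K_l$ is positive definite. Since $\rho$ annihilates $1$, $o_D$ and $\nabla o_D$, we conclude that $\sum\rho\nabla\Phi=0$, and that $\sum\rho\nabla^2\Phi$ and all $\sum\rho\tilde K_l$ are positive definite.

*Targets.* Let $f_\xi$ be the value of $f$ at this point for $c=c^\circ$, and choose the real targets

$$\tau_\xi=g(f_\xi)-\operatorname{sgn}(v^\circ)\,\eta\,\rho_\xi/\gamma(f_\xi).$$

As $f_\xi\in I$, one small constant $\eta>0$ ensures $t_0<\tau_\xi<t_1$ and $\ell''\ge0$ for all $c^\circ$.

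For $vv^\circ>0$ the gradient divided by $|v|$ is $\operatorname{sgn}(v^\circ)\sum\ell'\nabla\Phi$. This expression is smooth in $(q,c,\tau)$, with bounded derivatives even when $v$ is small. It vanishes at our point. Its Jacobian there is

$$\eta\sum\rho\,\nabla^2\Phi+|v^\circ|\sum\ell''\,\nabla\Phi\nabla\Phi^T,$$

which is positive definite uniformly in $c^\circ$. By the implicit function theorem, the stationary point and the definiteness persist under changes of the targets below a fixed size. We may therefore round each $(\tau_\xi-t_0)/(t_1-t_0)$ to a multiple of $2^{-k_1}$, with $k_1$ constant.

*Labels.* Add $3k_1$ inputs $\zeta_i\in\{-1,1\}$ with weight zero, so that $k=k_0+3k_1$. Group them in triples. For each $\xi$, let the label be a function of the $k_1$ triple products whose mean target is $\tau_\xi$. Such a function is uncorrelated with every $\zeta_i$ and every $\zeta_i\zeta_j$ with $i\ne j$.

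Now $\ell'$ and $\ell''$ are affine in the target, so the point remains stationary. The old matrices are multiplied by $2^{3k_1}$. The Hessian and the matrix for $l=1$ gain only diagonal entries, each equal to the diagonal entry of the threshold. Uniform continuity now gives $\kappa$. ∎

## The hyperplane

Let $J=\lceil C_0\log_2(n/p)\rceil$ with $C_0$ a large constant. For large $n$ we have $J\le n^{1/9}$. Put $M=4^J$, $P=4^{\lfloor J/8\rfloor}$ and

$$\mathcal O=\{0,\ M,\ P+2\}\cup\{4^i,\ 2\cdot4^i,\ 3\cdot4^i:0\le i<J\}.$$

This set has $R=3J+3$ elements. For $a\subseteq\mathcal O$ let $N(a)=\sum_{r\in a}(M+r)$, and let $N_0=N(\mathcal O)$.

We divide the inputs into three groups. There are $k$ inputs $\xi$, which we code as $\pm1$. There are $R$ *ruler inputs*, indexed by $\mathcal O$. The remaining inputs are *selectors*. Recoding or complementing inputs amounts to an invertible linear change of the first-layer weights.

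A *cell* $(a,s)$ consists of the $2^k$ patterns in which exactly the ruler inputs in $a$ and the selectors in $s$ equal 1. Each selector $j$ receives a *mark* $m_j$. The *level* of a cell is the affine function

$$\lambda(a,s)=N_0-N(a)-\sum_{j\in s}(N_0-m_j).$$

In particular $\lambda(a,\{j\})=m_j-N(a)$. Let $Z$ be the set of cells of level 0.

The following $3J+2$ pairs of sets have equal $N$, where $r$ runs through $1,4,\dots,4^{J-1}$:

$$\begin{gathered}\{r,2r\}\sim\{0,3r\},\qquad\{r,3r\}\sim\{0,4r\},\qquad\{2r,3r\}\sim\{r,4r\},\\ \{M,3\}\sim\{0,1,2\},\qquad\{P,2\}\sim\{0,P+2\}.\end{gathered}\tag{3}$$

For each pair, one *fixed* selector receives the common value of $N$ as its mark. The other selectors, at least $n/2$ in number, are *free*. For each of them we may choose any nonempty set $S$ of even integers in $(J/4,J/2]$. We put

$$a_S=\{P\}\cup\{4^i:i\in S\},\qquad a'_S=\{P+2\}\cup\{4^i:i\in S\},$$

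and use the mark $N(a_S)$.

**Lemma 3.** *For large $n$ the following holds for all choices of the sets $S$.*

*(i) For a free selector $j$, the only cells $(a,\{j\})$ with $|\lambda|\le J$ are $(a_S,\{j\})$, of level 0, and $(a_S',\{j\})$, of level $-2$. The cells $(a,\{j\})$ of the fixed selectors number $O(J^3)$ on each level in $[-J,J]$, and at least one has level 1.*

*(ii) The cell $(\mathcal O,\emptyset)$ has level 0, and the other cells with $s=\emptyset$ have level at least $M$. At most $n2^{R/3}$ cells with $s\neq\emptyset$ have $\lambda\ge0$. If $|s|\ge2$, then $\lambda\le-|s|M$.*

*(iii) Let $\nu$ be an affine function of the cell with equal slopes on the ruler inputs $0$ and $M$. Then $|\nu|\le O(J)\,|\lambda|\max_Z|\nu|$ on every cell outside $Z$.*

*Proof.* (i) Suppose $|N(a)-N(a_S)|\le J$. If $P+2\in a$, remove it from $a$ and remove $P$ from $a_S$. In either case we obtain a set $a^*\not\ni P+2$ with

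$$N(a^*)=KM+T+\Delta,\qquad|\Delta|\le J+2,$$

where $T$ is a sum of $K\ge1$ powers of 4 with non-adjacent exponents in $[\lfloor J/8\rfloor,J/2]$. The elements of $a^*$ have sum $(K-|a^*|)M+T+\Delta$. Since $0<T+\Delta<M$, we get $|a^*|\le K$.

Write numbers in base 4. Adding an element of $a^*$ raises the number of nonzero digits by at most one, so this sum has at most $|a^*|$ nonzero digits. If $\Delta>0$, then $T+\Delta$ has more than $K$ nonzero digits. The same is true if $\Delta<0$, because borrowing produces a long run of threes. Hence $\Delta=0$ and $|a^*|=K$, and every addition raises the number of nonzero digits by exactly one.

Then no digit ever returns to zero, and an addition at a nonzero digit would leave two adjacent nonzero digits. As $T$ has none, $a^*$ consists of the $K$ powers in $T$. This proves the first claim.

For a fixed selector, $m_j+J<4M$, so $|\lambda|\le J$ implies $|a|\le3$. There are $O(J^2)$ such sets with a given value of $N$. The mark $N(\{1,2\})$ and the set $\{0,2\}$ give level 1.

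(ii) The first statement is clear. All marks are at most $(J/8+3)M\le RM/20\le N_0/20$. For $|s|\ge2$ this gives $\lambda\le N_0(1-0.95|s|)\le-|s|M$. For $|s|=1$, the condition $\lambda\ge0$ forces $|a|\le R/20$, and there are at most $2^{R/3}$ such sets.

(iii) Suppose $|\nu|\le1$ on $Z$. Let $\nu_r$ be the slope on ruler input $r$, and put $d_r=\nu_r-\nu_0$. For each pair in (3), the two sums of slopes differ by at most 2. The first three pairs give $d_{ir}=i\,d_r+O(1)$ for $i=2,3,4$. Starting from $d_M=0$ and using $d_r=d_{4r}/4+O(1)$, we find that all these numbers are $O(1)$. The last two pairs then give $\nu_0=O(1)$ and $d_{P+2}=O(1)$.

So all ruler slopes are $O(1)$. Since $(\mathcal O,\emptyset)\in Z$, we have $\nu=O(J)$ on the cells with $s=\emptyset$. Every selector $j$ has a cell $(a,\{j\})\in Z$, so its slope is $O(J)$. Thus $|\nu|=O(J)(1+|s|)$. Finally, (ii) gives $1+|s|\le2|\lambda|$ outside $Z$. ∎

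## The minimum of the chain

Let $\mu\in[\delta,1-\delta]$, and let $\mu_1$ be the fraction of ones among the labels of the cells $(a,\emptyset)$ with $a\ne\mathcal O$. We assume the following.

- **(H1)** The fraction of ones among all labels is within $2^{-n/3}$ of $\mu$.
- **(H2)** $\mu_1\in[\delta/4,1-\delta/4]$ and $|\mu_1-\mu|\ge2^{-3R/5}$.
- **(H3)** The labels agree with table 2, where $\pi$ is given by Lemma 2 for $c^\circ=(\bar c(\mu),\bar c(\mu_1))$.

**Table 2: The labels near the hyperplane**

| cells | if $\mu_1>\mu$ | if $\mu_1<\mu$ |
|---|---|---|
| level $0$ | $\pi$ | $\pi$ |
| level $1$ | all 0 | all 1 |
| level $-1$ | all 1 | all 0 |
| level $-2$, free selector | all 0 | all 1 |

**Lemma 4.** *For large $C_0$ and $n$, assumptions (H1)–(H3) give a point of the chain to which Lemma 1 applies. Its weights are at most $n^22^{O(J)}$, and its error is at least $(1-2^{-n/2})E_0$. At this point $c=c^\circ+o(|v^\circ|)$. The value of $\Phi$ is bounded away from 0 and 1 on level 0, and is within $o(1)$ of 0 or 1 on all other levels.*

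*Proof.* Every affine function of the inputs can be written in exactly one way as

$$z=u\cdot\xi+L\lambda+\nu,$$

with $\nu$ as in Lemma 3(iii). We use $(c,u,\alpha,\nu,L)$ as coordinates.

*Splitting the error.* Let $X_+$ and $X_-$ be the sets of patterns of positive and of negative level, and put $E_\pm(c_\pm)=\sum_{x\in X_\pm}\ell(c_\pm,t_{y(x)})$. Then

$$E_\pm'(c_\pm)=|X_\pm|\,\gamma(c_\pm)\big(g(c_\pm)-g(\hat c_\pm)\big),\tag{4}$$

where $g(\hat c_\pm)$ is the mean target on $X_\pm$. By (H1) and Lemma 3(ii),

$$\hat c-c^\circ=O(n2^{-2R/3}).$$

For large $C_0$ this is both $o(|v^\circ|)$ and $o(n^{-2})$. Thus $\hat v=\hat c_+-\hat c_-$ has the sign of $v^\circ$, and $1/|\hat v|=O(2^{3R/5})$.

In the region considered below, $z$ has the sign of $\lambda$ outside $Z$. There we can write

$$E=E_-(c_-)+E_+(c_+)+\sum_{\omega\in Z}U\big((u,\nu(\omega),\alpha),c\big)+|v|\,Y,\qquad Y=\sum_{x\in X_+\cup X_-}e^{-|z|}\,\psi_x(e^{-|z|},c,\alpha).\tag{5}$$

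The smooth function $\psi_x$ depends only on the side and the label of $x$. For $x\in X_\pm$, its value at $e^{-|z|}=0$ is

$$\mp\operatorname{sgn}(v)\,\ell'(c_\pm,t_{y(x)})\,\frac{\partial\Phi}{\partial o_1}\Big|_{z=\pm\infty}.\tag{6}$$

This value is bounded away from zero. By table 2 it is negative on the levels $\pm1$, and positive on the cells of level $-2$ with a free selector.

*The steepness.* Take $c=\hat c$, $u=u^\circ$, $\alpha=\alpha^\circ$ and $\nu\equiv b^\circ$, and replace $\psi_x$ by (6). The cells just mentioned then contribute to $Y$ the amount

$$\Psi(L)=-Ae^{-L}+Be^{-2L}.$$

By Lemma 3(i), $A$ lies between a positive constant and $O(J^3)$, while $B$ is of order $n$. Define

$$e^{-L^*}=\frac A{2B},\qquad\varepsilon=\frac{A^2}{2B}.$$

Then $\Psi'(L^*)=0$, and $\Psi''\ge\varepsilon/2$ for $|L-L^*|\le\frac1{10}$. Since $J\le n^{1/9}$, we also have

$$e^{-L^*}=O(n^{-2/3}),\qquad 1/\varepsilon=O(n),\qquad \varepsilon J^2=o(1).\tag{7}$$

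Consider the sum of $\lambda^2e^{-|\lambda|(L^*-1)}$ over the cells outside $Z$. The cells in table 2 contribute $O(\varepsilon)$. The others fall into three groups.

- The cells of the fixed selectors with $2\le|\lambda|\le J$ contribute $O(J^3e^{-2L^*})=O(\varepsilon J^3/n)$.
- The remaining cells with $|s|\le1$ have $|\lambda|>J$, and contribute at most $n2^RJ^2e^{-J(L^*-1)}$.
- The cells with $|s|\ge2$ contribute at most $\sum_{i\ge2}n^i2^R(iM)^2e^{-iM(L^*-1)}$.

By (7), all three groups together contribute $o(\varepsilon)$.

*Estimates with $c=\hat c$.* For a variation $d$ put

$$\|d\|^2=|du|^2+|d\alpha|^2+\sum_{\omega\in Z}d\nu(\omega)^2+\varepsilon\,dL^2 .$$

This is a norm by Lemma 3(iii). Consider the ball of radius $\sqrt\varepsilon/10$ with centre $(u^\circ,\alpha^\circ,\nu\equiv b^\circ,L^*)$. Outside $Z$, the same lemma gives

$$\dot z=\lambda\,dL+O(J|\lambda|)\|d\|,\qquad z=u^\circ\cdot\xi+b^\circ+\lambda\,(L+o(1))$$

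throughout the ball.

The derivatives of a term of $Y$ with respect to $(z,\alpha,c)$ are $O(e^{-|z|})$. In its derivatives with respect to $z$, replacing $\psi_x$ by (6) causes an error $O(e^{-2|z|})$. The bounds on the sum over cells therefore give, at the centre,

$$\dot Y=\big(\Psi'(L^*)+o(\varepsilon)\big)dL+O(\varepsilon J)\|d\|=o(\sqrt\varepsilon)\|d\|,$$

and, throughout the ball,

$$\begin{aligned}\ddot Y&=\big(\Psi''(L)+o(\varepsilon)\big)dL^2+O(\varepsilon J)|dL|\,\|d\|+O(\varepsilon J^2)\|d\|^2\\&\ge\tfrac12\varepsilon\,dL^2-o(1)\|d\|^2 .\end{aligned}\tag{8}$$

Now divide the sum over $Z$ in (5) by $|\hat v|$. By Lemma 2, its second derivative is at least $\kappa(\|d\|^2-\varepsilon\,dL^2)$. Its gradient at the centre is $O(n|\hat c-c^\circ|)=o(\sqrt\varepsilon)$, since $|Z|=O(n)$ and $\nabla_qU/|v|$ is Lipschitz in $c$.

So $E/|\hat v|$ has gradient $o(\sqrt\varepsilon)$ at the centre, and its Hessian is bounded below by a positive constant on the ball.

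*Letting $c$ vary.* Add $2^R|dc|^2/|\hat v|$ to $\|d\|^2$, and take the ball of the same radius in all variables, centred at $c=\hat c$. Then

$$|dc|/|\hat v|\le(2^R|\hat v|)^{-1/2}\|d\|=O(2^{-R/5})\|d\| .$$

The last two terms of (5) have derivatives $O(n)$ up to order three, as long as at most two differentiations are in variables other than $c$. Here $dc$ is measured in the usual norm and the other variations in $\|\cdot\|$. After division by $|\hat v|$, each such derivative that involves $c$ is therefore $O(n2^{-R/5})$ in the enlarged norm. For large $C_0$ this is $o(\sqrt\varepsilon)$.

By (4), the first two terms of (5) are stationary at $\hat c$, and their second derivatives on the ball are at least a constant times $2^R$. So both estimates for $E/|\hat v|$ hold in all variables. It follows that $E$ is larger on the boundary of the ball than at its centre. Hence it has an interior minimum, with positive definite Hessian.

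*The forms $Q_l$.* We evaluate these at the minimum. Outside $Z$, the coefficient $\ell'\beta_1\sigma''(z)$ in $Q_1$ equals $|v|e^{-|z|}$ times (6), up to $O(|v|e^{-2|z|})$. So this part of $Q_1/|v|$ satisfies the estimate (8). Together with Lemma 2 for the cells in $Z$, this shows that $Q_1$ is positive definite.

Stationarity in $c$ gives $\sum_x\ell'\Phi=\sum_x\ell'(1-\Phi)=0$. So for $l\ge2$ the matrix of $Q_l$ is $v\sum_x\ell'\tilde K_l$. Each cell of $Z$ contributes at least $\kappa|v|$, and by (1) all other patterns together contribute $O(\varepsilon|v|)$. These forms are thus positive definite too. All $w_l$ are nonzero, since $\alpha$ is near $\alpha_0$ and $v\ne0$.

*The remaining claims.* The statements about $c$ and $\Phi$ hold throughout the ball. The bound on the weights follows from $L=O(\log n)$ and $N_0=2^{O(J)}$. Finally, only $2^{o(n)}$ patterns lie outside $X_-$, so

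$$E\ge E_-(c_-)-O(\varepsilon)\ge E_0-2^{o(n)}.$$

By (H1), $E_0$ is at least a positive constant times $2^n$. ∎

## Random labels

We now prove the theorem. By Hoeffding's inequality, (H1) fails with probability at most $2\exp(-2^{n/3})$. It remains to find a place in the cube where (H2) and (H3) hold.

*Candidate places.* Call a subcube of dimension $k+R$ *moderate* if its expected fraction of ones lies in $[\delta/2,1-\delta/2]$. Fix a set $F$ of $k+R$ directions and an element $i\in F$. Take two independent uniform subcubes with directions $F$. With probability at least $\delta^2/4$, the expected fraction is at least $\delta/2$ in the first and at most $1-\delta/2$ in the second.

Move from the first subcube to the second by replacing the coordinates $j\notin F$ one at a time. In each step, pass through a subcube with directions $(F\setminus\{i\})\cup\{j\}$, with coordinate $i$ chosen uniformly. Consecutive subcubes share half of their points, so their expected fractions differ by at most $\frac12$. On the event above, one of them must therefore be moderate.

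There are at most $2n+1$ subcubes in the sequence, and each has fixed directions and a uniform position. So for some set of directions, a fraction at least $\delta^2/(8n+4)$ of the positions is moderate. We use these directions for $\xi$ and the ruler inputs. For large $n$ we can greedily choose $2^{n/2}$ moderate positions at mutual Hamming distance at least 3.

*Success at one place.* For a given position, complement selectors so that the position becomes $s=\emptyset$. Reveal first the labels that determine $\mu_1$. By Chebyshev's inequality, $\mu_1\in[\delta/4,1-\delta/4]$ with probability $1-o(1)$.

A sum of $m$ independent bits with probabilities in $[p,1-p]$ takes any given value with probability $O((pm)^{-1/2})$; this is the Kolmogorov–Rogozin inequality [10]. Hence $|\mu_1-\mu|<2^{-3R/5}$ has probability $O(2^{-R/10}p^{-1/2})=o(1)$. So (H2) holds with probability at least $\frac12$, and then $\pi$ is determined.

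Apart from the cells of the free selectors, table 2 prescribes $O(J^3)$ further labels. They are all correct with probability at least $p^{O(J^3)}\ge2^{-\sqrt n}$.

Call $S$ *good* for a free selector $j$ if the cells $(a_S,\{j\})$ and $(a'_S,\{j\})$ carry the labels required by table 2. There are at least $2^{J/9}$ sets $S$. They are good independently, each with probability at least $p^{2^{k+1}}$. For large $C_0$ the expected number of good sets is at least $2\cdot2^{J/10}$. By Chernoff's inequality, with probability $1-o(1)$ every free selector has at least $2^{J/10}$ good sets.

So a position succeeds with probability at least $2^{-\sqrt n-2}$. This event involves only cells with $|s|\le1$, so the events for different positions are independent. The probability that (H1) fails or that no position succeeds is therefore below $\exp(-2^{n/4})$.

*The minima.* At a successful position, every choice of good sets satisfies (H1)–(H3). There are at least $(2^{J/10})^{n/2}\ge(n/p)^n$ such choices. For two different choices, Lemma 3(i) gives a cell that has level 0 for only one of them. By the last two statements of Lemma 4, the corresponding functions $f$ differ on that cell. Lemmas 1 and 4 now give (a), (c) and the inequality in (b).

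Finally, let $h_1\ge2$. Move within $\mathcal M$ until one unit of the first layer has no outgoing weights. Change its incoming weights so that it approximates the indicator of a single pattern $x\in X_-$. The error is still $E(\theta)$. Its derivative with respect to a common weight from this unit to all units of the next layer is as close as we wish to $\ell'\beta_1$ at $x$, which is nonzero. So the error can be lowered, and $\theta$ is not a global minimum. This proves the theorem. ∎

For the corollary, take $p=\frac12$ in the definition of $J$, and let $\mu$ be the given fraction of ones. Choose any position and any sets $S$. Enforcing (H2) and (H3) changes at most $2^{k+R}+O(n)=n^{O(1)}$ labels, so (H1) holds as well. Lemmas 1 and 4 and the preceding paragraph then apply. ∎

## Conclusion

For a fixed number of hidden layers and sufficiently many inputs, almost every Boolean function has local minima at finite weights, for all widths. They are not global when the first hidden layer has at least two units. With overwhelming probability the same holds for any function whose fraction of ones lies in $[\delta,1-\delta]$, after label noise of a rate between $2^{-n^{1/10}}$ and $\frac12$.

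The noise cannot simply be omitted, as the argument of Gori and Tesi [7] shows. Take a linearly separable function, one hidden layer, a sigmoid output, and desired outputs 0 and 1. The sign of $\ell'$ is then fixed by the label, so $\sum_x\ell'\sigma'(z)(x,1)\neq0$ for every affine $z$. At a local minimum all weights from the hidden units to the output must therefore vanish. The hidden weights can then be varied freely, so $\sum_x\ell'\sigma(z)=0$ on an open set of them, and differentiation gives a contradiction.

We have not estimated $n_0$, which depends on the depth, nor the size of the basins of attraction. For $h_1\ge2$ our minima are not strict, so they do not conflict with the absence of spurious valleys in wide networks [14].
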